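# When Is the Alternate Long Chain the Worst? Expected Profit of Chaining Designs under Independent Symmetric Demands

Claude

*Autonomous unpublished manuscript*

*Problem definition:* Wang, Wang and Zhang proved that, with equally many high-margin and low-margin products, alternating the two classes gives the long chain with the best worst-case performance. We ask which arrangement is best in expectation when the classes also differ in their demand distributions. *Academic/practical relevance:* The classical optimality theorem for the long chain assumes exchangeable demand, so it does not say whether volatile products should be placed next to stable ones. *Methodology:* We consider $n$ identical plants and $n$ products whose demands are independent and symmetric about the plant capacity. We express the steady-state cost of mixing different distributions in a chain as a sum of squares. *Results and Managerial Implications:* Grouping products by distribution asymptotically maximizes expected sales among $k$-chains. Now take two equally large classes whose steady-state backlog distributions differ. For large $n$ and a sufficiently small margin differential, the alternate long chain has the *lowest* expected profit of all long chains. Under a further positivity condition, which holds for normal demand censored at zero, we find for every margin ratio a long chain whose expected profit is within three units of the low margin of the best 2-flexibility design. Its high-margin products form runs of an explicit length. If this length is unique and divides the class size, an explicit design with at most two cycles is exactly optimal for large $n$.

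*Key words:* Process flexibility; Long chain; Margin differentials; Heterogeneous demand; Reflected random walk.

## 1. Introduction

A manufacturer that chains its plants must decide which products will be neighbors. Products that differ in margin often differ in predictability too: a newly launched premium model may have a much wider forecast range than an established economy model. It seems sensible to pair the two at every plant, so that neither the valuable products nor the volatile ones compete directly for capacity.

Wang et al. (2020) justified this practice from the worst-case perspective. Their Theorem 3 concerns long chains with equally many high-margin and low-margin products. It shows that the *alternate long chain* has the largest worst-case profit over every part-wise independently symmetric uncertainty set, that is, every product of two permutation-invariant sets, one for each class. The two sets may be entirely different, so the theorem holds however the volatilities of the classes compare.

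Does the advantage survive when the worst case is replaced by the mean? We show that it can be completely reversed. For independent symmetric demands, mixing two demand distributions has a cost, and alternation makes this cost as large as possible. Spreading out the high-margin products still has a benefit, and we determine how the two effects should be traded off.

### 1.1. Main Results and Contributions

All our theorems assume identical plants, equally many plants and products, and independent demands that satisfy a symmetry condition (Assumption 1).

In Section 3, we let $\lambda_i$ be the lost sales per product in an infinitely long $k$-chain of copies of product $i$. We prove that every $k$-chain loses at least $\sum_i\lambda_i$ in expectation. For fixed $k$ and a fixed number of distributions, grouping the products by distribution attains this bound up to a constant. Even if all $n$ distributions differ, some ordering attains it up to $O(kn/\log n)$ (Theorem 1).

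In Section 4, we consider two equally large classes with different steady-state backlog distributions. For large $n$, the alternating order is the unique worst $k$-chain in expected sales. For long chains, it is also the unique worst in expected profit when the margin differential is below a positive constant that does not depend on $n$ (Theorem 2).

In Section 5, we optimize expected profit over all 2-flexibility designs with two equally large classes, under a positivity condition on low-margin demand (Assumption 2). Up to a uniformly bounded error, the problem reduces to choosing one parameter $p$. High-margin products form runs of length $p$, single low-margin products separate the runs, and the other low-margin products stay together (Theorem 3). For large $n$, the disjoint long chain of Wang et al. is exactly optimal below one margin threshold, and their alternate long chain is exactly optimal above another. If the backlog distributions differ and high-margin demand never exceeds capacity by more than 50%, the second threshold is infinite (Corollary 1).

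### 1.2. Literature Review

Chaining originates with Jordan and Graves (1995). Chou et al. (2010) and Wang and Zhang (2015) evaluate large chains with i.i.d. demand through random walks, and we adopt this viewpoint. Simchi-Levi and Wei (2012) prove that the long chain maximizes expected sales among 2-flexibility designs under exchangeable demand. Our Lemmas 1(b) and 3 adapt their decomposition, monotonicity and convergence results to non-identical demands. Désir et al. (2016) show that a disconnected design can be better under i.i.d. demand if only the number of arcs is constrained. Our disconnected designs keep every degree equal to two.

The closest work is Wang et al. (2020), which builds on the worst-case analysis of Simchi-Levi and Wei (2015). Wang et al. define the alternate, sequential and disjoint long chains, and compare average performance by simulation. They associate the possible advantage of the disjoint long chain with negative correlation. We find that it can be exactly optimal under independence. Mak and Shen (2009), Feng et al. (2017) and Fatemi-Anaraki et al. (2026) treat heterogeneous systems computationally. We know of no earlier theorem that identifies the best or worst ordering, in expectation, of products with different demand distributions.

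Related ordering questions occur in applied probability. Hajek (1985) proves that regular splitting minimizes mean queue length at an exponential server. Ross (1978) conjectured that faster modulation of arrivals reduces congestion, and Heyman (1982) gave a counterexample for loss systems. Holmes et al. (2023) study how reordering a periodic birth-and-death chain changes its speed.

Two of our tools have precedents. The operator in Lemma 2 is the classical duality between reflecting and absorbing barriers (Siegmund 1976). Cutting a product in half, as we do for Proposition 2, was suggested by reflection-positivity proofs of striped ground states (Giuliani et al. 2006). Our proofs are self-contained.

## 2. Model

There are $n$ plants of unit capacity and $n$ products. The demands $D_i\ge0$ are independent and have finite means. We write $X_i=D_i-1$. A design $\mathcal A$ specifies which plants can make which products, and capacity is allocated after demand is observed. Let $S(\mathcal A)$ be the expected value of total demand minus maximum sales.

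With two classes $H$ and $L$, each has $h=n/2$ products, and demands within a class are identically distributed. The margins are $P_H\ge P_L>0$, and $\rho=P_H/P_L-1$. If $g(\mathcal A,\boldsymbol D)$ denotes the maximum profit, then maximizing expected profit is equivalent to minimizing
$$C(\mathcal A)=\frac1{P_L}\,\mathbb E\Big[P_H\sum_{i\in H}D_i+P_L\sum_{i\in L}D_i-g(\mathcal A,\boldsymbol D)\Big].$$

### 2.1. Notation

Fix $2\le k\le n$ and put $c=k-1$. In a *$k$-chain*, the product in position $i$ can be made at plants $i,\dots,i+c$ modulo $n$. We identify the chain with its cyclic word $\pi$ of products, and write $\pi^j$ for $j$ repetitions of $\pi$. A *long chain* is a 2-chain.

As in Simchi-Levi and Wei (2012), a *2-flexibility design* is one in which every plant and every product has degree two. It is a disjoint union of long chains, which we call its *cycles*. The alternate long chain is $\mathcal{AL}=(HL)^h$, and the sequential long chain is $H^hL^h$. The disjoint long chain $\mathcal{DL}$ has the two cycles $H^h$ and $L^h$. A cycle is *mixed* if it contains both classes. A *run* is a maximal string of consecutive $H$'s in a mixed cycle.

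Inner products and unmarked norms are those of the real space $L^2(0,c)$. Define $(Jf)(y)=f(c-y)$, and let $V=\{f:Jf=-f\}$.

### 2.2. Demand Distributions

The following assumption is in force except in Example 2.

**Assumption 1.** *For each $i$, the variable $\min(X_i,c)$ is symmetric about zero and is not almost surely zero.*

It holds for every nonconstant demand that is symmetric about the plant capacity. For $k=2$, it also holds for $D=(1+Y)^+$ whenever $Y$ is nonconstant, integrable and symmetric about zero. This includes $N(1,\sigma^2)$ demand *censored* at zero, meaning that negative values are replaced by zero.

## 3. Expected Sales and the Mixing Loss

We first describe lost sales by a reflected random walk, and then isolate the part that depends on the ordering. Proofs are in Appendix A.

### 3.1. Definition of the Mixing Loss

For $w\in[0,c]$, let
$$\psi_i(w)=\min\{c,(w+X_i)^+\},\qquad o_i(w)=(w+X_i-c)^+ .$$
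The *backlog* $w$ is the capacity that earlier products have taken from the plants of product $i$. This product loses the *overflow* $o_i(w)$ and passes on the backlog $\psi_i(w)$.

**Lemma 1.** *Fix a $k$-chain and a demand realization, with indices modulo $n$.*

*(a) The equations $w_i=\psi_i(w_{i-1})$ have a cyclic solution. For any such solution, lost sales equal $\sum_i o_i(w_{i-1})$.*

*(b) Lost sales also equal $\sum_i o_i\big(\psi_{i-1}\circ\cdots\circ\psi_{i-n+1}(c)\big)$.*

For a single product, with its index suppressed, define
$$(Tf)(y)=\mathbb E f(y-X),\qquad q(y)=\mathbb P(X>y),$$
$$s=\tfrac12(q-Jq),\qquad a=\mathbb E(X-c)^++\tfrac12\langle1,q\rangle,$$
where $f$ is extended by zero outside $(0,c)$.

**Lemma 2.** *The operator $T$ is self-adjoint, commutes with $J$, and has $\|T\|<1$. Let $W\in[0,c]$ be independent of $X$, with tail function $\mathbb P(W>y)=\frac12+v(y)$. Then $\psi(W)$ has tail function $\frac12+Tv+s$, and $\mathbb E\,o(W)=a+\langle v,Jq\rangle$. If $v\in V$, this equals $a-\langle v,s\rangle$.*

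Let $\theta=\max_i\|T_i\|$. With a fixed set of distributions, $\theta<1$ does not depend on $n$.

Repeat the word $\pi$ indefinitely with fresh independent demands, and start the backlog at $c$ in the remote past. As the starting time recedes, the backlogs decrease to a *steady state* $(W_i)$ with periodic laws. Their centered tail functions solve $v_i=T_iv_{i-1}+s_i$. These maps are contractions that preserve $V$, so the periodic solution is unique and lies in $V$. The steady-state overflow per period is therefore
$$\Lambda(\pi)=\sum_{i=1}^n\big(a_i-\langle v_{i-1},s_i\rangle\big).\tag{1}$$

If product $i$ alone is repeated, the centered tail and the overflow per product are
$$m_i=(I-T_i)^{-1}s_i,\qquad \lambda_i=a_i-\langle m_i,s_i\rangle.\tag{2}$$
We define the *mixing loss* as $M(\pi)=\Lambda(\pi)-\sum_i\lambda_i$. The next lemma relates the steady state to the finite chain.

**Lemma 3.** *(a) Every $k$-chain of size $n$ satisfies $0\le S(\pi)-\Lambda(\pi)\le c\min\{1,n\theta^{n-1}\}$.*

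*(b) For any word $\pi$, the ratio $S(\pi^j)/j$ is nonincreasing over the integers $j$ with $j|\pi|\ge k$.*

### 3.2. Mixing Does Not Improve Steady-State Sales

We state the main identity abstractly, because Section 5 applies it to objects other than products. A *block* is a triple $(T,s,a)$, where $T$ is a self-adjoint operator on $V$ with $\|T\|<1$, $s\in V$ and $a\in\mathbb R$. It sends $v$ to $Tv+s$ at cost $a-\langle v,s\rangle$. Equations (1) and (2) define $\Lambda$, $m_i$, $\lambda_i$ and hence $M$ for any cyclic sequence of blocks. Put
$$R(T)=(I+T)(I-T)^{-1}.$$

**Proposition 1.** *For a cyclic sequence of blocks, let $e_i=v_{i-1}-m_i$ and $\Delta_i=v_i-v_{i-1}$. Then*
$$M=\sum_i\langle m_i,\Delta_i\rangle=\frac12\sum_i\big(\|e_i\|^2-\|T_ie_i\|^2\big)=\frac12\sum_i\langle\Delta_i,R(T_i)\Delta_i\rangle.\tag{3}$$
*In particular, $M\ge0$, with equality if and only if all the $m_i$ coincide.*

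Each product pulls the backlog distribution toward its own steady state, and (3) charges for every such adjustment. Similar products should therefore be neighbors.

**Theorem 1.** *(a) Every $k$-chain satisfies $S(\pi)\ge\sum_i\lambda_i$.*

*(b) If there are $r$ distinct distributions and the products with each distribution are consecutive, then $S(\pi)\le\sum_i\lambda_i+c(1+r/4)$.*

*(c) For any $n$ distributions, some ordering has $S(\pi)\le\sum_i\lambda_i+c\,(1+\sqrt n+4n/\log_2n)$.*

## 4. Expected Performance of the Alternate Long Chain Design

From now on there are two classes. Set $\delta=m_L-m_H$, so that $\delta\ne0$ means that their steady-state backlog distributions differ.

For $k=2$, censored normal demands with different parameters $\sigma$ have $\delta\neq0$. Indeed, a common steady state $W$ would satisfy $\mathbb P(W=1)=\mathbb P(\sigma Z\ge1-W)$ for both values of $\sigma$, where $Z$ is an independent standard normal variable. The right side is strictly increasing in $\sigma$ because $\mathbb P(W<1)>0$.

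**Lemma 4.** *The mixing loss of the cyclic word $H^pL$ is*
$$\gamma_p=2\big\langle\delta,\big(R(T_H^p)+R(T_L)\big)^{-1}\delta\big\rangle,$$
*and $\frac12(1-\theta)\|\delta\|^2\le\gamma_p\le2\|\delta\|^2/(1-\theta)$.*

Margins enter through a second sequence. For $k=2$, let $u_H=\frac12+m_H$ and
$$\kappa_p=\big\langle(I-T_H^p)u_H,\,1-u_H\big\rangle,\qquad p\ge0 .$$
Let $S_H(\mathcal A)$ be the expected lost sales when all low-margin demands are set to zero.

**Lemma 5.** *(a) Every 2-flexibility design has $C(\mathcal A)=S(\mathcal A)+\rho S_H(\mathcal A)$. A run of length $p$ contributes $p\lambda_H-\kappa_p$ to $S_H(\mathcal A)$.*

*(b) The sequence $\kappa_p$ is concave and nondecreasing, with $0=\kappa_0<\kappa_1$ and $\kappa_p\le\frac14$. Moreover, $\kappa_2<2\kappa_1$ if and only if $\mathbb P(D_H>3/2)>0$.*

Thus $\kappa_p$ is the expected amount of high-margin sales saved by isolating a run of length $p$.

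### 4.1. The Alternate Long Chain Can Be the Worst

Let $b(\pi)$ be the number of adjacent pairs $HH$ in $\pi$. It is zero only for the alternating order.

**Theorem 2.** *Fix $k$ and two distributions with $\delta\ne0$. Let $\eta=(1-\theta)^5\|\delta\|^2/32$.*

*(a) Every $k$-chain $\pi$ with $h$ products of each class satisfies*
$$S((HL)^h)-S(\pi)\ge\eta\,b(\pi)-cn\theta^{n-1}.$$
*Hence, for all sufficiently large $n$, the alternating order uniquely minimizes expected sales. Also, $|S((HL)^h)-S(H^hL^h)-h\gamma_1|\le3c/2$.*

*(b) For $k=2$,*
$$C(\mathcal{AL})-C(\pi)\ge(\eta-\rho/4)\,b(\pi)-n\theta^{n-1}.$$
*Hence, for each $\rho<4\eta$ and all sufficiently large $n$, $\mathcal{AL}$ uniquely minimizes expected profit among long chains.*

To compare this with Wang et al. (2020), condition on the unordered list of demands within each class. The demand vector is then uniform on a part-wise independently symmetric set. By their Theorem 3, $\mathcal{AL}$ has the highest minimum profit on every one of these sets. Under the conditions of Theorem 2(b), it nevertheless has the lowest overall mean.

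The proof completes the square in (3). The mixing loss is largest when all products of a class move the backlog distribution by the same amount, and only alternation achieves this.

### 4.2. Size of the Effect and the Role of Symmetry

**Example 1.** Let $k=2$, $X_H=\pm1$ and $X_L=\pm\frac13$, with equally likely signs. An $H$ loses $\frac12\mathbb EW=\frac14$ in every steady state. Among other $L$'s, an $L$ faces a backlog uniform on $\{0,\frac13,\frac23,1\}$ and loses $\frac1{24}$. After an $H$, it faces a backlog uniform on $\{0,1\}$ and loses $\frac1{12}$. Asymptotically, the alternate long chain loses $8/7$ times as many sales as the sequential one.

**Example 2.** Symmetry cannot be weakened to $\mathbb ED_i=1$. Let $k=2$, and let $X_H$ be $1$ with probability $\frac13$ and $-\frac12$ otherwise. Let $X_L$ have the law of $-X_H$. On $\{0,\frac12,1\}$, the steady-state law for $H$ alone is $(\frac49,\frac29,\frac13)$, and that for $L$ alone is its reverse. This gives $\lambda_H+\lambda_L=\frac8{27}$. Under alternation, the law after an $H$ is $(\frac25,\frac4{15},\frac13)$, and the law after an $L$ is its reverse. The loss per pair is then $\frac{13}{45}<\frac8{27}$.

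## 5. Optimal 2-Flexibility Designs under Expected Profit Maximization

In this section $k=2$, and we impose one more condition, on the low-margin class only.

**Assumption 2.** *$\langle f,T_Lf\rangle>0$ for every nonzero $f\in V$.*

This holds if $D_L=(1+Y)^+$ and $Y$ has a nonnegative characteristic function $\chi$. Indeed, $\langle f,T_Lf\rangle=\frac1{2\pi}\int|\hat f|^2\chi>0$, because $\chi$ is positive near zero and $\hat f$ is a nonzero entire function. Centered normal, Laplace, logistic and symmetric triangular variables all qualify.

Isolating a run of length $p$ earns $\rho\kappa_p$. Doing so periodically, with single $L$'s, costs $\gamma_p$ per run. The net gain per high-margin product is
$$\varphi_p=\frac{\rho\kappa_p-\gamma_p}{p},\qquad\varphi_\infty=0 .$$
Since $\varphi_p\to0$, the maximum $\varphi^*$ over $p\in\{1,2,\dots,\infty\}$ is attained. Define
$$C^*=h\big[(1+\rho)\lambda_H+\lambda_L-\varphi^*\big],\qquad \rho_0=\inf_{1\le p<\infty}\gamma_p/\kappa_p .$$

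**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Every 2-flexibility design satisfies $C(\mathcal A)\ge C^*$. Let $p$ maximize $\varphi_p$, and write $h=jp+t$ with $0\le t<p$, taking $j=0$ and $t=h$ if $p=\infty$. Then the long chain $(H^pL)^jH^tL^{h-j}$ has $C\le C^*+3$.*

*(b) If $\rho<\rho_0$, then $\mathcal{DL}$ is an optimal 2-flexibility design for all sufficiently large $h$.*

*(c) Suppose that a finite $p$ is the unique maximizer. For all sufficiently large $h$ divisible by $p$, the design with cycles $(H^pL)^{h/p}$ and $L^{h-h/p}$ is an optimal 2-flexibility design. For $p=1$, this design is $\mathcal{AL}$.*

In profit terms, the error in part (a) is at most $3P_L$, uniformly in the system size, the margins and the admissible distributions.

The difficulty is that the mixing loss couples all the runs of a cycle. The following result separates them.

**Proposition 2.** *Under Assumptions 1 and 2, a mixed cycle $\pi$ with runs of lengths $p_1,\dots,p_r$ satisfies $M(\pi)\ge\sum_j\gamma_{p_j}$. If $\delta\neq0$, all runs have length $p$, and $\pi$ contains $LL$, then $M(\pi)\ge r\gamma_p+\eta_p$. Here $\eta_p>0$ depends only on $p$ and the distributions.*

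To prove it, we use $T_L^{1/2}$ to cut each $L$ in half. A run with half an $L$ at each end is a palindrome, and so is itself a block. We then apply Proposition 1 to these larger blocks.

Theorem 3 also tells us when alternation is justified. For $\delta\ne0$, define
$$\rho_1=\sup_{2\le p<\infty}\frac{p\gamma_1-\gamma_p}{p\kappa_1-\kappa_p}.$$
The numerators are positive, as we show in the proof, and a zero denominator gives the value $\infty$.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and $\delta\ne0$. Then $0<\rho_0\le\rho_1$, and:*

*(a) If $\rho>\rho_1$, then $\mathcal{AL}$ is an optimal 2-flexibility design for all sufficiently large $n$.*

*(b) If $\rho<\rho_1$, then another long chain exceeds its expected profit by $\Omega(n)$.*

*(c) The threshold $\rho_1$ is finite if and only if $\mathbb P(D_H>3/2)>0$.*

If the classes have the same distribution, every $\gamma_p$ vanishes and $p=1$ is a maximizer. This agrees with the advice of Wang et al. to spread out the margins. With different distributions, run lengths strictly between $1$ and $\infty$ do occur.

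**Example 3.** Let $X_H=\pm\frac12$ with equal probabilities. Let $X_L$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then $T_L=I/2$ and $m_L=0$. The function $m_H$ equals $\frac16$ on $(0,\frac12)$ and $-\frac16$ on $(\frac12,1)$. Also, $T_Hm_H=-m_H/2$ and $T_H1=\frac12$. With $\tau=(-\frac12)^p$, we obtain
$$\gamma_p=\frac{1-\tau}{72-36\tau},\qquad\kappa_p=\frac{1-2^{-p}}4-\frac{1-\tau}{36}.$$

The ratios $\gamma_p/\kappa_p$ exceed $\frac1{16}$ and converge to it. Thus $\mathcal{DL}$ is optimal in large systems when $\rho<\frac1{16}$. As $\rho$ decreases to $\frac1{16}$ from above, the best run length is finite and tends to infinity.

For $\rho\ge\frac27$, the unique maximizer is $p=2$. Indeed, $\varphi_2=\frac\rho{12}-\frac1{168}$ exceeds $\varphi_1=\frac\rho{12}-\frac1{60}$, and $\varphi_p<\rho\kappa_3/3=\frac\rho{16}\le\varphi_2$ for $p\ge3$. By Corollary 1, no fixed margin ratio makes $\mathcal{AL}$ optimal in large systems.

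**Example 4.** Assumption 2 cannot simply be dropped. Let $X_H=\pm1$ and $X_L=\pm\frac12$, with equally likely signs. Then $T_H=0$, $T_L\delta=-\delta/2$ and $\|\delta\|^2=\frac1{36}$. Hence $\kappa_p=\frac14$ and $\gamma_p=\frac1{24}$ for all $p\ge1$. The computation in Lemma 4, with $T_L^2$ in place of $T_L$, gives $M(HLL)=\frac1{48}$. At $\rho=\frac16$ we have $\varphi^*=0$, yet for even $h$ the design with cycles $(HLL)^{h/2}$ and $H^{h/2}$ has $C=C^*-h/96+O(1)$.

## 6. Concluding Remarks

Under independent symmetric demands, differences in margin favor mixing the classes, while differences in backlog distribution favor separating them. The worst-case ranking of long chains does not reveal this conflict. Under Assumption 2, the choice of a single run length resolves it, up to a bounded error.

Several questions remain. Example 2 shows that skewed demand can make mixing beneficial, and we do not have a general criterion for when it does. Example 4 shows that new patterns appear without Assumption 2. Finally, for $k\ge3$ a single low-margin product no longer isolates two runs, so our results for those chains concern sales only.

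## Appendix A: Proofs

**Proof of Lemma 1.** (a) The map $\psi_n\circ\cdots\circ\psi_1$ is a continuous nondecreasing self-map of $[0,c]$. Its largest fixed point generates a cyclic solution $\bar w$ that dominates every other cyclic solution.

Let $w$ be any cyclic solution, and abbreviate $o_i=o_i(w_{i-1})$. Note that $o_i\le D_i$. Represent plant $j$ by the arc $[j-1,j]$ of $\mathbb R/n\mathbb Z$. Give product $i$ the arc of length $D_i-o_i$ that starts at $i-1+w_{i-1}$. This arc ends no later than $i+w_i$, where the next one starts, and so it lies in $[i-1,i+c]$. The allocation is therefore feasible, and it loses $\sum_io_i$.

To see that it is optimal, call $i$ *idle* if $w_{i-1}+X_i<0$. At an idle position, $w_i=o_i=0$. At any other position, $w_i=w_{i-1}+X_i-o_i$. If no position is idle, then $\sum_io_i=\sum_iD_i-n$, and this loss is unavoidable.

Otherwise the idle positions cut the cycle into segments. Consider a segment that follows the idle position $j$ and has its last positive overflow at $l$. Since $w_j=0$ and $w_l=c$,
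$$\sum_{i=j+1}^l o_i=\sum_{i=j+1}^lD_i-(l-j+c).$$
Products $j+1,\dots,l$ have access to at most $l-j+c$ plants, so every allocation loses at least this much of their demand. These sets of products are disjoint for different segments. Summing proves optimality.

(b) Let $z=\psi_{i-1}\circ\cdots\circ\psi_{i-n+1}(c)$. By monotonicity, $z\ge\bar w_{i-1}$. If $o_i(z)=0$, then $o_i(\bar w_{i-1})=0$ as well. If $o_i(z)>0$, then $\psi_i(z)=c$. In that case the trajectory through $z$ is a cyclic solution, so $z=\bar w_{i-1}$. Now apply part (a) to $\bar w$. $\square$

**Proof of Lemma 2.** Values $|X|\ge c$ contribute nothing to $T$. Thus $T$ is convolution with the symmetric law of $\min(X,c)$, restricted to $(0,c)$. It is self-adjoint, commutes with $J$, and preserves nonnegativity.

Choose $\varepsilon>0$ with $\mathbb P(X>\varepsilon)>0$, and an integer $N\ge c/\varepsilon$. The function $T^N1$ is the probability that a walk with steps $-X$ stays in $(0,c)$ for $N$ steps. Hence $T^N1\le\beta:=1-\mathbb P(X>\varepsilon)^N<1$. By the Cauchy–Schwarz inequality, $(T^Nf)^2\le\beta\,T^N(f^2)$. Integrating and using self-adjointness gives $\|T^Nf\|^2\le\beta^2\|f\|^2$. Therefore $\|T\|^N=\|T^N\|<1$.

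Put $u=\frac12+v$. For almost every $y\in(0,c)$,
$$\mathbb P(\psi(W)>y)=\mathbb P(W>y-X)=(Tu)(y)+q(y).$$
Symmetry gives $T1=1-q-Jq$ almost everywhere, so $Tu+q=\frac12+Tv+s$.

Finally, $o(w)=(X-c)^++\int_0^w\mathbf 1\{X>c-y\}\,dy$. Taking expectations gives $\mathbb E\,o(W)=\mathbb E(X-c)^++\langle u,Jq\rangle=a+\langle v,Jq\rangle$. The orthogonal projection of $Jq$ onto $V$ is $-s$. $\square$

**Proof of Lemma 3.** (a) The $i$th term in Lemma 1(b) uses each of the $n$ independent demands once. By Lemma 2, its expectation exceeds the steady-state overflow at position $i$ by
$$\big\langle T_{i-1}\cdots T_{i-n+1}(\tfrac12-v_{i-n}),\,Jq_i\big\rangle .$$
Both $\frac12-v_{i-n}$ and $Jq_i$ take values in $[0,1]$, so this quantity lies in $[0,c\theta^{n-1}]$. Summing gives $0\le S-\Lambda\le cn\theta^{n-1}$.

The functions $o_i$ and $\psi_i$ are nondecreasing, and their sum $(w+X_i)^+$ is 1-Lipschitz. Hence
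$$|o_i(w)-o_i(w')|+|\psi_i(w)-\psi_i(w')|\le|w-w'|.\tag{A.1}$$
By telescoping, two trajectories driven by the same demands have total overflows that differ by at most $c$. Apply this to a cyclic solution and to a trajectory started from an independent steady-state backlog. This gives $S-\Lambda\le c$.

(b) By Lemma 1(b), $S(\pi^j)/j$ is a sum of $|\pi|$ expected overflows. Each is evaluated at a backlog obtained from $c$ after $j|\pi|-1$ independent steps. Starting from $c$ at an earlier time can only lower this backlog. $\square$

**Proof of Proposition 1.** We have $s_i=(I-T_i)m_i$, $v_i=m_i+T_ie_i$ and $\Delta_i=-(I-T_i)e_i$. By self-adjointness, the cost of block $i$ minus $\lambda_i$ is $-\langle e_i,s_i\rangle=\langle m_i,\Delta_i\rangle$. This gives the first equality. Next,
$$\|v_i\|^2-\|v_{i-1}\|^2=2\langle m_i,\Delta_i\rangle+\|T_ie_i\|^2-\|e_i\|^2 .$$
The left side sums to zero around the cycle, which gives the second equality. The third follows from $(I-T)R(T)(I-T)=I-T^2$.

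Since $\|T_i\|<1$, we have $M\ge0$, with equality exactly when every $e_i=0$. In that case $v_{i-1}=m_i=v_i$ for all $i$, so the $m_i$ coincide. Conversely, a common fixed point is the periodic solution. $\square$

**Proof of Theorem 1.** Part (a) follows from Lemma 3(a) and Proposition 1.

For the upper bounds, sum the first expression in (3) by parts and use $|v_i|\le\frac12$:
$$M(\pi)=\sum_i\langle v_i,m_i-m_{i+1}\rangle\le\frac12\sum_i\|m_i-m_{i+1}\|_1.\tag{A.2}$$
Each $m_i$ is nonincreasing and lies in $V$. It therefore takes values in $[0,\frac12]$ on the left half of $(0,c)$ and in $[-\frac12,0]$ on the right half. Hence $\|m_i-m_j\|_1\le c/2$. In part (b), at most $r$ terms of (A.2) are nonzero, and Lemma 3(a) finishes the proof.

For part (c), let $K=\lceil\frac14\log_2n\rceil$. Label a product whose steady-state tail is $u=\frac12+m$ by the integers $z_j=\lfloor Ku(jc/K)\rfloor$, $1\le j<K$, and set $z_0=K$ and $z_K=0$. These sequences are nonincreasing, so there are at most $4^K\le4\sqrt n$ labels.

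On $(jc/K,(j+1)c/K)$, the function $u$ lies between $z_{j+1}/K$ and $(z_j+1)/K$. Summing over $j$, two products with the same label have $\|m-m'\|_1\le2c/K$. Order the products by label. Then (A.2) gives $M\le cn/K+c\sqrt n$, and Lemma 3(a) applies again. $\square$

**Proof of Lemma 4.** We first record how blocks compose. Applying blocks $1,\dots,r$ in order sends $v$ to
$$T_r\cdots T_1v+\sum_jT_r\cdots T_{j+1}s_j .$$
The total cost is a constant minus $\langle v,\sum_jT_1\cdots T_{j-1}s_j\rangle$. If the sequence is a palindrome, these two sums agree and $T_r\cdots T_1$ is self-adjoint. Thus *a palindrome of blocks is a block*. Replacing a palindrome by this single block does not change $\Lambda$, because periodic solutions are unique.

In particular, $H^p$ is a block with operator $T_H^p$, fixed point $m_H$ and $\lambda=p\lambda_H$. For any block in a cycle,
$$R(T_i)\Delta_i=-(I+T_i)e_i=2m_i-v_{i-1}-v_i .$$
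In the two-block cycle $(H^p,L)$, the increments are $-\xi$ and $\xi$ for some $\xi\in V$. Subtracting the two equations gives $(R(T_H^p)+R(T_L))\xi=2\delta$. By (3), $M=\langle\delta,\xi\rangle=\gamma_p$.

The bounds on $\gamma_p$ follow from the spectral theorem, which gives
$$\tfrac12(1-\theta)I\preceq R(T)\preceq\tfrac2{1-\theta}I\quad\text{whenever }\|T\|\le\theta.\qquad\square\tag{A.3}$$

**Proof of Lemma 5.** (a) The profit of an allocation is $P_L$ times its total sales plus $P_H-P_L$ times its high-margin sales. Both quantities can be maximized at once. Start from a maximum flow for the high-margin products and augment it to a maximum flow for all products. Simple augmenting paths do not reduce the sales of any product. Hence $C=S+\rho S_H$.

When $k=2$, a product with zero demand has no overflow and resets the backlog to zero. By Lemma 1(a), a run therefore contributes the overflow of $p$ steps started from zero.

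Drop the subscript $H$. Since $u=Tu+q$, the tail after $j$ steps from zero is $u-T^ju$. The expected overflow of the next step is thus $\lambda-\langle T^ju,Jq\rangle$. Also, $Jq=(I-T)Ju=(I-T)(1-u)$, so
$$\langle T^ju,Jq\rangle=\kappa_{j+1}-\kappa_j .$$
Summing over $0\le j<p$ proves the claim.

(b) These increments are nonnegative. They are nonincreasing because $T^{j+1}u=T^ju-T^jq\le T^ju$. The steady-state backlog equals one with positive probability, so $u>0$ on $(0,1)$ and $\kappa_1=\langle u,Jq\rangle>0$. The limit of $\kappa_p$ is $\langle u,1-u\rangle\le\frac14$. Finally,
$$2\kappa_1-\kappa_2=\langle q,Jq\rangle=\int_0^1\mathbb P(X>y)\,\mathbb P(X>1-y)\,dy,$$
which is positive exactly when $\mathbb P(X>\frac12)>0$. $\square$

**Proof of Theorem 2.** (a) Write $R_i=R(T_i)$ and $\xi=2(R_H+R_L)^{-1}\delta$. Set $\xi_i=\xi$ at each $L$ and $\xi_i=-\xi$ at each $H$. Then $R_i\xi_i-2m_i$ does not depend on $i$. Since $\sum_i\Delta_i=0$, equation (3) gives
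$$\sum_i\langle\Delta_i,R_i\xi_i\rangle=2\sum_i\langle\Delta_i,m_i\rangle=2M(\pi).$$
We also have $\sum_i\langle\xi_i,R_i\xi_i\rangle=2h\gamma_1$ and $\sum_i\langle\Delta_i,R_i\Delta_i\rangle=2M(\pi)$. With $f_i=\Delta_i-\xi_i$, it follows that
$$h\gamma_1-M(\pi)=\frac12\sum_i\langle f_i,R_if_i\rangle\ge\frac{1-\theta}4\sum_i\|f_i\|^2.\tag{A.4}$$

Suppose that positions $i$ and $i+1$ hold the same class. Then $\Delta_{i+1}=T_i\Delta_i$, so $(I-T_i)\xi_i=T_if_i-f_{i+1}$. Consequently,
$$\|f_i\|^2+\|f_{i+1}\|^2\ge\tfrac12(1-\theta)^2\|\xi\|^2 .$$
The classes have equal size, so there are $b(\pi)$ pairs $HH$ and $b(\pi)$ pairs $LL$. Each position belongs to at most two of these pairs. Therefore $\sum_i\|f_i\|^2\ge\frac12b(\pi)(1-\theta)^2\|\xi\|^2$.

By (A.3), $\|\xi\|\ge\frac12(1-\theta)\|\delta\|$. Substituting in (A.4) gives $h\gamma_1-M(\pi)\ge\eta\,b(\pi)$. Since $M((HL)^h)=h\gamma_1$, Lemma 3(a) proves the first inequality.

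For the last assertion, subtract $h(\lambda_H+\lambda_L)$ from $S((HL)^h)$ and from $S(H^hL^h)$. By Lemma 3(a) and Theorem 1, the results lie in $[h\gamma_1,h\gamma_1+c]$ and $[0,3c/2]$, respectively.

(b) Let $p_j$ be the run lengths of $\pi$. Lemma 5 gives
$$S_H(\pi)-S_H(\mathcal{AL})=\sum_j(p_j\kappa_1-\kappa_{p_j})\le\kappa_1\sum_j(p_j-1)\le b(\pi)/4 .$$
Combine this with part (a) and $C=S+\rho S_H$. $\square$

**Proof of Proposition 2.** By Assumption 2, $T_L$ has an injective positive square root $Q$ on $V$. Define the block
$$\ell=\Big(Q,\ s',\ \tfrac12(a_L+\|s'\|^2)\Big),\qquad s'=(I-Q)m_L .$$
Since $(I+Q)s'=s_L$, applying $\ell$ twice sends $v$ to $T_Lv+s_L$. The cost is
$$a_L+\|s'\|^2-\langle v,s'\rangle-\langle Qv+s',s'\rangle=a_L-\langle v,s_L\rangle .$$
Thus $\ell\ell=L$.

The palindrome $G_p=\ell H^p\ell$ is a block, by the proof of Lemma 4. Its value $\lambda(G_p)$ is the cost of the cyclic sequence $\ell H^p\ell$, which is a rotation of $H^p\ell\ell$. Hence
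$$\lambda(G_p)=p\lambda_H+\lambda_L+\gamma_p .$$

Split every $L$ in $\pi$ into $\ell\ell$. In each maximal string of $d$ low-margin products, attach the first half to the preceding run and the last half to the following run. Recombine the other halves into $d-1$ copies of $L$. We obtain a cyclic sequence $\pi'$ of the blocks $G_{p_1},\dots,G_{p_r}$ and copies of $L$, with $r$ fewer copies of $L$ than $\pi$. Since $\Lambda(\pi')=\Lambda(\pi)$,
$$M(\pi)=\sum_j\gamma_{p_j}+M(\pi').$$
Proposition 1 gives $M(\pi')\ge0$, which proves the first claim.

For the second, note that $G_p$ sends $m_L$ to $m_L-Q(I-T_H^p)\delta$. This differs from $m_L$ when $\delta\ne0$, so the fixed point $m_G$ of $G_p$ is not $m_L$. The operator $T_G=QT_H^pQ$ has norm at most $\theta$.

If $\pi$ contains $LL$, some $G_p$ in $\pi'$ is followed by an $L$. Let $e$ and $e'$ be the vectors $e_i$ of Proposition 1 at these two blocks. Then $e'=m_G-m_L+T_Ge$, so $\|e\|+\|e'\|\ge\|m_G-m_L\|$. Keeping only these two terms of (3), we obtain
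$$M(\pi')\ge\tfrac14(1-\theta^2)\|m_G-m_L\|^2=:\eta_p>0.\qquad\square$$

**Proof of Theorem 3.** Put $C_0=h[(1+\rho)\lambda_H+\lambda_L]$. Let $p_1,\dots,p_r$ be the run lengths over all mixed cycles of $\mathcal A$, and let $h_0$ be the number of products in all-$H$ cycles.

Apply Theorem 1(a) to the unmixed cycles, noting that an all-$H$ cycle has $S_H=S$. Apply Lemma 3(a), Proposition 2 and Lemma 5(a) to the mixed cycles. This gives
$$C(\mathcal A)\ge C_0+\sum_{i=1}^r(\gamma_{p_i}-\rho\kappa_{p_i})=C^*+h_0\varphi^*+\sum_{i=1}^rp_i(\varphi^*-\varphi_{p_i}).\tag{A.5}$$

(a) Since $\varphi^*\ge0$, the lower bound follows from (A.5).

For the upper bound, divide the stated chain into the segments $(H^pL)^j$, $H^t$ and $L^{h-j}$. On each nonempty segment, compare a cyclic solution with a trajectory started from an independent backlog having that segment's own steady-state law. By (A.1), their total overflows differ by at most one. Thus
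$$S\le h(\lambda_H+\lambda_L)+j\gamma_p+3 .$$
Lemma 5 gives $S_H=h\lambda_H-j\kappa_p-\kappa_t$. Here the terms multiplied by $j$ are absent when $p=\infty$. Therefore
$$C\le C^*+t\varphi^*-\rho\kappa_t+3 .$$
If $p$ is finite, concavity gives $t\varphi^*\le t\rho\kappa_p/p\le\rho\kappa_t$. If $p=\infty$, then $\varphi^*=0$. In both cases $C\le C^*+3$.

For the remaining parts we use a consequence of Lemma 3(b). Merging cycles $\pi^{j_1},\dots,\pi^{j_d}$ into the single cycle $\pi^{j_1+\cdots+j_d}$ does not increase expected lost sales.

(b) By (A.5), every design with a mixed cycle has $C\ge C_0+(\rho_0-\rho)\kappa_1$. By Lemma 3(a), $C(\mathcal{DL})\le C_0+(2+\rho)h\theta^{h-1}$, which is smaller for large $h$. Every design without mixed cycles can be merged into $\mathcal{DL}$ without increasing $S$ or $S_H$.

(c) Call the stated design $\mathcal B$. Each of its cycles has at least $h/2$ products. Lemmas 3(a), 4 and 5 therefore give $C(\mathcal B)\le C^*+n\theta^{h/2-1}$, and the last term tends to zero.

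Because $p$ is the unique maximizer and $\varphi_{p'}\to\varphi_\infty$ as $p'\to\infty$, the number
$$\zeta=\inf\{\varphi^*-\varphi_{p'}:p'\in\{1,2,\dots,\infty\},\ p'\ne p\}$$
is positive. By (A.5), a design with an all-$H$ cycle or a run of length other than $p$ has $C\ge C^*+\zeta$. For large $h$, an optimal design therefore has neither.

Next, no mixed cycle of an optimal design contains $LL$. For $p=1$, this follows by counting, since every $H$ is followed by an $L$ and the classes have equal size. For $p\ge2$, we must have $\delta\ne0$, since otherwise concavity of $\kappa$ would give $\varphi_1\ge\varphi_p$. By Proposition 2, a mixed cycle containing $LL$ then adds $\eta_p$ to the bound (A.5). This rules it out for large $h$.

An optimal design thus consists of powers of $H^pL$ and all-$L$ cycles. Merging the cycles of each kind gives $\mathcal B$. This does not increase $S$ and leaves $S_H$ unchanged, so $\mathcal B$ is optimal. $\square$

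**Proof of Corollary 1.** For $|x|<1$ and integers $p\ge1$, we have $pR(x^p)\ge R(x)$. If $x\le0$, this holds because $x^p\ge x$ and $R$ is positive and increasing. If $x=e^{-2\alpha}>0$, it is the inequality $\tanh(p\alpha)\le p\tanh\alpha$. By the spectral theorem,
$$p\big(R(T_H^p)+R(T_L)\big)\succeq R(T_H)+R(T_L)+(p-1)R(T_L).$$
For $p\ge2$, the last term is at least a positive multiple of $I$. Taking inverses gives $\gamma_p<p\gamma_1$, so the numerators in the definition of $\rho_1$ are positive.

Lemmas 4 and 5(b) give $\rho_0\ge2(1-\theta)\|\delta\|^2>0$. Letting $p\to\infty$ in the definition of $\rho_1$ gives $\rho_1\ge\gamma_1/\kappa_1\ge\rho_0$. Moreover,
$$p(\varphi_1-\varphi_p)=\rho(p\kappa_1-\kappa_p)-(p\gamma_1-\gamma_p).$$

(a) If $\rho>\rho_1$, then $\varphi_1>\varphi_p$ for every finite $p\ge2$, and $\varphi_1>0$. Theorem 3(c) applies with $p=1$.

(b) If $\rho<\rho_1$, then $\varphi^*>\varphi_1$. Lemmas 3(a), 4 and 5 give $C(\mathcal{AL})\ge C^*+h(\varphi^*-\varphi_1)$. The long chain of Theorem 3(a) has $C\le C^*+3$.

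(c) If $\kappa_2=2\kappa_1$, the term $p=2$ makes $\rho_1$ infinite. Otherwise, concavity gives $p\kappa_1-\kappa_p\ge(p-1)(2\kappa_1-\kappa_2)$, so $\rho_1\le2\gamma_1/(2\kappa_1-\kappa_2)<\infty$. Lemma 5(b) completes the proof. $\square$
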